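# Functional varying-coefficient model with covariate-dependent eigenfunctions: minimax rates faster than root-n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ is regarded as the best possible rate in the functional varying-coefficient model, and modelling the error covariance is expected to improve only the constant. We show that both beliefs fail when the eigenfunctions of the errors depend on the covariates. Suppose that $K$ principal components vary with smoothness $\alpha$ in $d$ covariates and leave unexplained variance of order $\tau^2$. Under a generic transversality condition, the minimax mean squared error for the coefficient functions is of order $n^{-1}\{\tau^2+(K/n)^{2\alpha/d}\}$ whenever $Kd\ge3$. The rate is attained by generalized least squares with a weight operator learned from a convex program. The lower bound holds near every covariance structure, even if the principal component scores are revealed. For noisy observations on a grid, the term $n^{-1}$ of the classical dense regime is replaced by $n^{-1-2\alpha/d}$. We also obtain the minimax exponent for infinitely many components.

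## 1. Introduction

Consider the functional varying-coefficient model
$$Y(s)=X^{T}\beta(s)+U(s),\qquad s\in[0,1], \tag{1.1}$$
where $X\in\mathbb R^p$ and the covariance of the error process $U$ depends on the covariates in an unknown way. Guha Niyogi, Zhong and Zhou (2022) asked how much can be gained by using both this heteroskedasticity and the dependence within curves. They let the eigenvalues vary with the covariates, kept the eigenfunctions fixed, and proposed a root-$n$ generalized method of moments estimator designed to reduce the asymptotic variance.

Related work also looks for gains in the constant. For within-subject dependence, see Lin and Carroll (2001) and Wang (2003). For heteroskedasticity, the efficiency bound of Chamberlain (1987) is attained by Robinson (1987) and Delgado (1992); see Zhou and Zhang (2026) for high-dimensional covariates. In functional data analysis, $n^{-1}$ is treated as a floor for the mean squared error. For $r$ noisy observations on a common grid and a mean of smoothness $\nu$, Cai and Yuan (2011) found the minimax rate $r^{-2\nu}+n^{-1}$. The same floor appears in Zhu, Li and Kong (2012), Zhang and Wang (2016) and Kassi and Patilea (2025).

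Eigenfunctions, however, need not be the same for all subjects. Their dependence on covariates is modelled by Cardot (2007), Jiang and Wang (2010) and Ding et al. (2022), whose main aim is to estimate the covariance. We show that this dependence removes the floor. A direction that is noisy for some subjects is quiet for others. If the quiet directions were known, the variation carried by the principal components could be removed exactly. The problem is to learn them, and we determine the cost of doing so:

1. With $K$ components and remaining variance of order $\tau^2$, the minimax risk is of order $n^{-1}\{\tau^2+(K/n)^{2\alpha/d}\}$, uniformly in $K$ and $\tau$. The lower bound requires $Kd\ge3$.
2. For fixed $K$, the condition behind this rate holds on an open dense set of eigenfunction families. When it fails, root-$n$ cannot be improved under Gaussian errors.
3. With measurement noise of fixed variance on a grid, the minimax risk is of order $r^{-2\nu}+(nr)^{-2\nu/(2\nu+1)}+n^{-1-2\alpha/d}$. This is $o(n^{-1})$ whenever $r\gg n^{1/(2\nu)}$.
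4. With eigenvalues of order $k^{-1-2\gamma}$, the minimax risk is $n^{-1-2\min(\gamma,\alpha/d)}$ up to logarithms.

Two earlier phenomena are close to ours. Weighted least squares can beat root-$n$ when the variances are known and may be arbitrarily small (Sarantsev, 2026). The rate $n^{-1/2-\alpha/d}$ is also that of randomized integration of an exactly observed smooth function (Bakhvalov, 1959; Leluc et al., 2025). Here the covariance is unknown, no curve need have small variance, and the smooth function to be learned is never observed. To our knowledge, the results above are new.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, Section 5 gives an example with a nonsingular covariance operator, and Section 6 concludes. Proofs are in the Appendix.

## 2. Varying-coefficient functional model and moment conditions

### 2.1 Model

Let $H=L^2[0,1]$. We write $\|\cdot\|$ for the norms of $H$ and $H^p$ and for operator norms, and $|\cdot|$ for the Euclidean norm. We observe $n$ independent copies of $(X,Z,Y)$ from (1.1). The vector $Z\in[0,1]^d$ contains the covariates that drive the eigenfunctions, and it may be part of $X$. Assume that $E(U\mid X,Z)=0$ and
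$$U=\sum_{k=1}^K\xi_k\psi_k(\cdot,Z)+\varepsilon=\Psi(Z)\xi+\varepsilon, \tag{2.1}$$
where $\Psi(z):\mathbb R^K\to H$ is unknown. The $\psi_k$ may be the leading eigenfunctions or any other basis of their span. The remainder $\varepsilon$ contains all other variation. Let $L(z)$ be the range of $\Psi(z)$ and $P(z)$ the orthogonal projection onto it.

Put $\ell=\lceil\alpha\rceil-1$. For a function $F$ on $[0,1]^d$ with values in a normed space, define
$$\|F\|_\alpha=\max_{|k|\le\ell}\sup_z\|\partial^kF(z)\|+\max_{|k|=\ell}\sup_{z\ne z'}\frac{\|\partial^kF(z)-\partial^kF(z')\|}{|z-z'|^{\alpha-\ell}},$$
where $|k|$ is the order of the multi-index $k$.

### 2.2 Mean-zero functions that remove the principal components

For any bounded operator-valued weight $W$, the function $X\otimes W(Z)(Y-X^T\beta)$ has mean zero. The choice $W=I-P$ removes $\Psi(Z)\xi$ entirely. It still identifies $\beta$ stably if
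$$\kappa(\Psi)=\inf_{b\in H^p,\ \|b\|=1}E\big\|\{I-P(Z)\}X^Tb\big\|^2$$
is positive. We then call $\Psi$ *transversal*.

If the eigenfunctions do not depend on $Z$, the choice $b=(\psi_1,0,\dots,0)$ gives $\kappa(\Psi)=0$. This is the case in Guha Niyogi, Zhong and Zhou (2022). It is also the case in the $n^{-1}$ lower bound of Cai and Yuan (2011), which uses a random constant function.

## 3. Multi-step estimation procedure

The procedure uses $K$, $\ell$, a lower bound $\kappa\in(0,1]$ for $\kappa(\Psi)$, and the constant $B$ of Section 4. It does not use $\tau$, and it estimates neither eigenvalues nor eigenfunctions.

### 3.1 Step-I: Local residual criteria

Split the subjects into a training set $\mathcal T$ and an estimation set $\mathcal E$, each of size $n_0=\lfloor n/2\rfloor$. For a large constant $C_0$, put
$$K_\kappa=K+\log(1/\kappa),\qquad m=\lceil C_0K_\kappa\rceil,\qquad h^{-1}=\big\lfloor\{n_0/(2Bm)\}^{1/d}\big\rfloor .$$
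Partition $[0,1]^d$ into $M=h^{-d}$ cubes of side $h$. A cube $\Delta$ is *active* if it contains at least $m$ training subjects. In that case $\mathcal T_\Delta$ denotes the first $m$ of them.

Let $u_i\in[0,1]^d$ be the rescaled position of $Z_i$ in its cube. Let $\phi(u)\in\mathbb R^q$ be an orthonormal basis of the polynomials of degree at most $2\ell$ on $[0,1]^d$, and put $x_i=\phi(u_i)\otimes X_i$.

A *candidate* weight $W$ vanishes on inactive cubes. On each active cube it is a polynomial of degree at most $\ell$ whose coefficients are bounded self-adjoint operators. Define
$$Q_\Delta(W)=\min_{b\in H^{qp}}\frac1m\sum_{j\in\mathcal T_\Delta}\|W(Z_j)Y_j-x_j^Tb\|^2 .$$
The term $W(Z_j)X_j^T\beta$ has the form $x_j^Tb$. Hence $Q_\Delta$ is unchanged if $Y_j$ is replaced by $U_j$, and no pilot estimate is needed.

### 3.2 Step-II: Choice of the weight operator

Put $\mathcal I(W)=n_0^{-1}\sum_{i\in\mathcal E}X_iX_i^T\otimes W(Z_i)$. Among the candidates, let $\widehat W$ solve
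$$\text{minimize }\sum_{\Delta\text{ active}}Q_\Delta(W)^2\quad\text{subject to}\quad \max_i\|W(Z_i)\|\le2,\quad \mathcal I(W)\succeq\frac\kappa2I. \tag{3.1}$$

Let $\Pi$ project onto the span of the training curves. Replacing $W$ by $\Pi W\Pi+2(I-\Pi)$ on the active cubes preserves both constraints and increases no $Q_\Delta$. We therefore restrict to weights of this form, which makes (3.1) a finite-dimensional convex program. Its feasible set is almost surely compact, since each active cube contains at least $q$ points in general position. We take the solution of least Frobenius norm.

### 3.3 Step-III: Final estimates

Define
$$\widehat\beta=\mathcal I(\widehat W)^{-1}\,\frac1{n_0}\sum_{i\in\mathcal E}X_i\otimes\widehat W(Z_i)Y_i, \tag{3.2}$$
and put $\widehat\beta=0$ if (3.1) is infeasible. The weight does not use the responses in $\mathcal E$. Thus, whenever (3.1) is feasible, $\widehat\beta$ is conditionally unbiased, whether or not (2.1) holds.

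## 4. Asymptotic results

Fix $B\ge3$ and let $\tau\in[0,1]$. We use the following conditions.

- **(C1)** $|X|\le B$, $\|\beta\|\le B$, and $Z$ has a density with values in $[1/B,B]$.
- **(C2)** $\|\Psi\|_\alpha\le B$, and $\Psi(z)^*\Psi(z)\succeq B^{-1}I$ for all $z$.
- **(C3)** $E|\xi|^4\le B$, and $\xi=\Gamma\eta$ for a nonrandom $K\times K$ matrix $\Gamma$. Given $(X,Z)$, we have $E(\eta\eta^T)\preceq BI$, and $\theta^T\eta$ has a density bounded by $B$ for every unit vector $\theta$.
- **(C4)** $E\|\varepsilon\|^4\le B\tau^4$.
- **(C5)** $\kappa(\Psi)\ge\kappa$.

**Remark 1.** Condition (C3) allows any decay of the eigenvalues and requires no spectral gap. The eigenvalues may depend on the covariates without any smoothness, within constant factors. The remainder $\varepsilon$ may depend on $\xi$.

Constants $c,C$ depend only on $(\alpha,d,p,B)$ unless we say otherwise.

**Theorem 1.** *There are constants $C_0$ and $c_0\le1$ such that, under (C1)–(C5) and*
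$$(K_\kappa/n)^{1/2}+(K_\kappa/n)^{\alpha/d}\le c_0\kappa, \tag{4.1}$$
*the estimator (3.2) satisfies*
$$E\|\widehat\beta-\beta\|^2\le\frac{C}{n\kappa^2}\Big\{\tau^2+\Big(\frac{K_\kappa}{n}\Big)^{2\alpha/d}\Big\}+Ce^{-c\kappa^2n}.$$

For the lower bound, let the scores be independent of the covariates and have the following *reference law*. It is $N(0,I_K/K)$ if $K\ge3$, and uniform on $\{1/2\le|\xi|\le1\}$ if $K\le2$. This law satisfies (C3).

**Theorem 2.** *Let $Kd\ge3$, $K\le n$ and $\rho\in(0,1]$. Fix any covariate law satisfying (C1) and any $\Psi_0$, and let the scores have the reference law. Every estimator $\widetilde\beta$, even one that is given $\Psi_0$ and $\xi_1,\dots,\xi_n$, satisfies*
$$\sup E\|\widetilde\beta-\beta\|^2\ge\frac{c}{n}\Big\{\tau^2+\Big(\frac Kn\Big)^{2\alpha/d}\Big\}.$$
*The supremum is over $\|\beta\|\le1$, $\|\Psi-\Psi_0\|_\alpha\le\rho$ and independent centred Gaussian $\varepsilon$ with $E\|\varepsilon\|^2\le\tau^2$. The constant $c$ may also depend on $\rho$.*

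Call a class of models *nondegenerate* if, for some admissible covariate law, some $\Psi_0$ satisfies its conditions on $\Psi$ with $(B/2,2\kappa)$ in place of $(B,\kappa)$.

For an example, take $X\equiv1$, $Z$ uniform and $\psi_k=\cos(\pi z_1)f_k+\sin(\pi z_1)f_k'$, where the $f_k,f'_k$ are jointly orthonormal. Then $\kappa(\Psi)=1/2$ for every $K$, including $K=\infty$.

Under (C2), a perturbation of $\Psi$ of size $\rho$ changes $P$ and $\kappa(\Psi)$ by at most $C\rho$. Theorems 1 and 2 therefore give the following result.

**Corollary 1.** *Fix $\kappa$. Over a nondegenerate class defined by (C1)–(C5),*
$$\inf_{\widetilde\beta}\sup E\|\widetilde\beta-\beta\|^2\asymp\frac1n\Big\{\tau^2+\Big(\frac Kn\Big)^{2\alpha/d}\Big\},$$
*uniformly in $\tau\in[0,1]$ and in $3/d\le K\le c_\kappa n$, where $c_\kappa>0$ is a constant.*

**Remark 2.** Least squares has risk of order $E\|U\|^2/n$. Corollary 1 replaces the total variance by the unexplained variance, plus the cost of learning. If $\tau=0$ and $\Psi$ is known, the weight $I-P$ recovers $\beta$ exactly with probability tending to one. So the rate $n^{-1-2\alpha/d}$ is entirely the price of not knowing the eigenfunctions.

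The next theorem shows that transversality is both necessary and typical.

**Theorem 3.** *Fix $K$ and a covariate law satisfying (C1), with $E(XX^T)$ nonsingular. Let $\mathcal M$ be the set of $\Psi$ that satisfy (C2) for some $B$, with the norm $\|\cdot\|_\alpha$.*

*(a) We have $\kappa(\Psi)=0$ if and only if $X^Tb\in L(Z)$ almost surely for some $b\ne0$.*

*(b) Suppose that $\kappa(\Psi)=0$, $\varepsilon=0$, and $\xi\sim N(0,I_K/K)$ is independent of the covariates. Then the minimax risk over $\|\beta\|\le1$ is at least $c_\Psi/n$ for some $c_\Psi>0$, even if $\Psi$ is known.*

*(c) The transversal families form an open dense subset of $\mathcal M$.*

We now turn to discrete data. Take $\varepsilon=0$ in (2.1), and suppose that we observe
$$Y_{ij}=Y_i(s_j)+\epsilon_{ij},\qquad s_j=(j-1/2)/r,\quad j=1,\dots,r.$$
The $\epsilon_{ij}$ are i.i.d., centred and independent of everything else, with $E\epsilon_{ij}^4\le B$. We add one condition.

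- **(C6)** Each coordinate of $\beta$ has $\nu$-Hölder norm at most $B$. Each map $z\mapsto\psi_k(\cdot,z)$ has $\alpha$-Hölder norm at most $B$ as a map into the Lipschitz functions on $[0,1]$.

**Theorem 4.** *Fix $K$, $\kappa$ and $\nu>0$, with $Kd\ge3$. Over a nondegenerate class defined by (C1)–(C3), (C5) and (C6), uniformly in $r\ge1$ and $n\ge K$,*
$$\inf_{\widetilde\beta}\sup E\|\widetilde\beta-\beta\|^2\asymp r^{-2\nu}+(nr)^{-2\nu/(2\nu+1)}+n^{-1-2\alpha/d}.$$

For twice differentiable coefficients, root-$n$ is thus beaten as soon as $r\gg n^{1/4}$. In the classical theory, this is the point at which further measurements stop helping.

Finally, let $K=\infty$ and $\varepsilon=0$, so that $\Psi(z)$ maps $\ell_2$ into $H$.

**Theorem 5.** *Fix $\kappa$ and $\gamma>0$, and put $\gamma_*=\min(\gamma,\alpha/d)$. Let $\xi_k=k^{-\gamma-1/2}\eta_k$ where, given $(X,Z)$, the $\eta_k$ are independent centred normal variables with variances in $[1/B,B]$. Over a nondegenerate class defined by this assumption, (C1), (C2) and (C5), for all large $n$,*
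$$c\,n^{-1-2\gamma_*}\le\inf_{\widetilde\beta}\sup E\|\widetilde\beta-\beta\|^2\le C\,n^{-1-2\gamma_*}(\log n)^{2+8\gamma_*}.$$
*The constants may also depend on $\kappa$ and $\gamma$.*

## 5. An example with a nonsingular covariance operator

Fast rates do not require the covariance operator to have a null space. Let $X\equiv1$, let $Z$ be uniform on $[0,1]$, and put
$$U(s)=\{1+Zw(s)\}\sum_{k\ge1}e^{-k/2}\eta_kf_k(s),\qquad w(s)=\sum_{j\ge1}2^{-j-1}\cos(2\pi4^js).$$
Here $(f_k)$ is the trigonometric basis and the $\eta_k$ are independent standard normal variables. Since $|w|\le1/2$, the conditional covariance operator is injective for every $z$.

Let $K=2J+1$, and let $\Psi(z)$ multiply trigonometric polynomials of degree at most $J$ by $1+zw$. For every $\alpha$, conditions (C1)–(C4) hold uniformly in $J$, with $\tau^2=e^{-K}$ and a suitable $B$.

To check (C5), take two such polynomials $T,T'$ and put
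$$D=(1+zw)T-(1+z'w)T'=(T-T')+w(zT-z'T').$$
Choose $j$ with $4J\le4^j<16J$. Only one term of $w$ contributes to the frequencies of $D$ within $J$ of $4^j$, so $\|zT-z'T'\|\le16\sqrt J\|D\|$. Then $\|T-T'\|\le9\sqrt J\|D\|$, and hence $|z-z'|\,\|T\|\le25\sqrt J\|D\|$.

For a unit vector $g$, let $\delta(z)$ be its distance from $L(z)$, and let $T,T'$ give its best approximations at $z,z'$. We have $\|D\|\le\delta(z)+\delta(z')$ and $1\le\delta(z)+\frac32\|T\|$. Therefore
$$|z-z'|\le39\sqrt J\,\{\delta(z)+\delta(z')\}.$$
Squaring and integrating gives $\kappa(\Psi)\ge c/J$.

With $J=\lceil\alpha\log n\rceil$, Theorem 1 gives a risk of at most $Cn^{-1-2\alpha}(\log n)^{2+2\alpha}$. Since $\alpha$ is arbitrary, every polynomial rate is attainable, without knowledge of $w$. The sample mean has risk of order $n^{-1}$.

## 6. Discussion

Heteroskedasticity that only rescales the errors leaves the root-$n$ rate in place. Heteroskedasticity that rotates the principal components generically changes the rate, and the new rate is governed by their smoothness in the covariates.

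Several questions remain open. We do not prove a lower bound when $Kd\le2$, although Theorem 1 applies there. We do not claim that the dependence on $\kappa$ or the logarithmic factor in Theorem 5 is sharp. If a remainder of fixed size is present in the curves themselves, Corollary 1 gives a gain of a constant factor only. Data-driven choices of $K$ and $\kappa$, limit distributions and numerical performance are not studied here.

## Appendix. Technical details

### A.1 Some useful lemmas

The first lemma is a small-ball bound of the kind developed by Mourtada (2022), here with the regressors $x_j$ partialled out. Its proof uses the support-constraint argument of Calafiore and Campi (2005). Put $v_j=\phi(u_j)\otimes\eta_j$ and
$$\mu_\Delta=\min_{|a|=1}\ \min_{b\in\mathbb R^{qp}}\ \frac1m\sum_{j\in\mathcal T_\Delta}(a^Tv_j-b^Tx_j)^2 .$$

**Lemma 1.** *If $C_0$ is large enough, then $E(\mu_\Delta^{-2};\ \Delta\text{ active})\le C$.*

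*Proof.* Condition on the cube of every training subject. The subjects in $\mathcal T_\Delta$ are then i.i.d., and $u_j$ has density at most $B^2$.

Fix $(a,b)$ with $|a|\ge1/2$. We can write $a^Tv=\theta(u)^T\eta$, where $|\theta(u)|^2$ is a polynomial of degree at most $4\ell$ with integral at least $1/4$.

The inequality of Brudnyi and Ganzburg (1973) states that $\sup|g|\le\{4d/\mathrm{vol}(S)\}^k\sup_S|g|$ for a polynomial $g$ of degree at most $k$ on the unit cube and a measurable subset $S$. Hence $\{|\theta|^2\le t\}$ has volume at most $Ct^\sigma$, where $\sigma=1/(4\ell+2)$. Outside this set we apply (C3), conditionally on $(X,Z)$. This gives
$$\Pr(|a^Tv-b^Tx|\le t)\le Ct^\sigma,\qquad 0<t\le1. \tag{A.1}$$

Take $C_0$ so large that $m\ge\max\{4q(K+p),20/\sigma\}$. Suppose that $\mu_\Delta<t^2/2$. Then some $(a,b)$ with $|a|=1$ satisfies $|a^Tv_j-b^Tx_j|\le t$ on a set $S$ of at least $m/2$ indices. A fixed $1/2$-net of the unit sphere, of size at most $5^{qK}$, contains a point $a_0$ with $a^Ta_0\ge1/2$. So the polyhedron
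$$\mathcal P(a_0,S)=\{(a,b):a^Ta_0\ge1/2,\ |a^Tv_j-b^Tx_j|\le t\text{ for }j\in S\}$$
is nonempty.

By the Kuhn–Tucker conditions and Carathéodory's theorem for cones, its point of least norm is also the point of least norm of $\mathcal P(a_0,S_0)$ for some $S_0\subset S$ with $|S_0|\le q(K+p)\le m/4$.

For fixed $(a_0,S_0,S)$, that point has $|a|\ge1/2$ and is independent of the subjects in $S\setminus S_0$. There are at least $m/4$ such subjects, and there are $3^m$ pairs $S_0\subset S$. By (A.1), for all small $t$,
$$\Pr(\mu_\Delta<t^2/2)\le5^{m/4}3^m(Ct^\sigma)^{m/4}=(405\,Ct^\sigma)^{m/4}\le C't^5 .$$
Integrating this bound proves the lemma. ∎

By (C2) and the rules for differentiating products and inverses, $P=\Psi(\Psi^*\Psi)^{-1}\Psi^*$ satisfies $\|P\|_\alpha\le C$. Let $W_*$ be the candidate that equals, on each active cube, a Taylor polynomial of $I-P$ of degree $\ell$. On these cubes, $\|W_*-(I-P)\|\le C_1h^\alpha$.

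**Lemma 2.** *Under the conditions of Theorem 1, $W_*$ satisfies the constraints in (3.1) with probability at least $1-3e^{-c\kappa^2n}$.*

*Proof.* We have $h\asymp(K_\kappa/n)^{1/d}$, so (4.1) gives $B^2C_1h^\alpha\le\kappa/6$ if $c_0$ is small. In particular $\|W_*\|\le2$.

Let $\widehat\pi$ be the fraction of $\mathcal E$ lying in inactive cubes, and put $D=\|\mathcal I(I-P)-E\mathcal I(I-P)\|$. By (C5),
$$\mathcal I(W_*)\succeq(5\kappa/6-D-B^2\widehat\pi)I .$$

Treat $XX^T$ and $XX^T\otimes P(Z)$ separately, in Hilbert–Schmidt norm. This gives $ED\le B^2(1+\sqrt K)/\sqrt{n_0}\le\kappa/12$. One subject changes $D$ by at most $2B^2/n_0$, so McDiarmid's inequality gives $\Pr(D>\kappa/6)\le e^{-c\kappa^2n}$.

Next put $\delta=\kappa/(12B^3)$ and $k=\lceil\delta M\rceil$. Any $k$ cubes have an expected training count of at least $kn_0/(BM)\ge2km$. By Chernoff's inequality, the probability that at least $k$ cubes are inactive is at most
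$$(e/\delta)^k\exp\{-kn_0/(8BM)\}\le\exp\{-\delta n_0/(16B)\}.$$
The last step holds because $m\ge8\log(e/\delta)$ when $C_0$ is large.

Outside this event, the inactive cubes have total probability at most $\kappa/(12B^2)$. Hoeffding's inequality then gives $B^2\widehat\pi\le\kappa/6$, except with probability $e^{-c\kappa^2n}$. ∎

The last lemma is the key to the lower bound. Let $h_0=(\delta_0K/n)^{1/d}$, where $\delta_0\le1$ is a small constant. Fix a smooth function $\chi$ that equals one on $[-1/2,1/2]^d$ and is supported in $(-1,1)^d$. Consider pairs $\iota=(y,k)$, where $y\in h_0\mathbb Z^d\cap[-1,2]^d$ and $k$ is a multi-index of order at most $n$. Define
$$\chi_\iota(z)=2^{-|k|}\chi(u)\,u^k,\qquad u=(z-y)/h_0 .$$

**Lemma 3.** *Under the conditions of Theorem 2, there are arrays $g_i=(g_{i\iota})_\iota$ of vectors in $\mathbb R^K$, depending only on $(Z_j,\xi_j)_{j\le n}$, such that*
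$$\sum_\iota\chi_\iota(Z_j)\,g_{i\iota}^T\xi_j=1\{i=j\},\qquad E|g_i|^2\le C .$$
*Moreover, $g_i$ is odd in $\xi_i$ and even in every other $\xi_j$.*

*Proof.* Fix $i$. Choose $y$ so that, with $u_j=(Z_j-y)/h_0$, we have $u_i\in[-1/2,1/2]^d$. Let $S=\{j\ne i:u_j\in(-1,1)^d\}$ and $N=|S|$.

We shall construct a $K\times K$ matrix polynomial $F(u)=\sum_kF_ku^k$, of degree at most $N$, with $F(u_j)\xi_j=0$ for all $j\in S$. It will not depend on $\xi_i$, and it will be even in the other scores. Given $F$, put
$$g_{i,(y,k)}=2^{|k|}F_k^TF(u_i)\xi_i\big/|F(u_i)\xi_i|^2,$$
and set all other entries to zero. The interpolation and parity properties follow at once. Also
$$|g_i|\le[F]\big/|F(u_i)\xi_i|,\qquad\text{where }[F]=\sum_k2^{|k|}\|F_k\|.$$
The norm $[\,\cdot\,]$ is submultiplicative.

*Case $N\le(K-3)/2$.* Here $K\ge3$, so the scores are Gaussian. Let $F$ be the constant projection onto the orthogonal complement of $\{\xi_j:j\in S\}$. Averaging $|g_i|^2$ over $\xi_i$ gives at most $K/(K-N-2)\le3$.

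*Case $N\ge(K-2)/2$.* We use a polynomial version of the matrix Blaschke products of Potapov (1955). Start from $F=I$ and treat the indices $j\in S$ in turn. Let $\pi_j$ be the projection onto the line through the current vector $F(u_j)\xi_j$, or onto the first axis if that vector is zero. Multiply $F$ on the left by
$$I-\pi_j+\frac{(u-u_j)^T(u_i-u_j)}{|u_i-u_j|}\,\pi_j .$$
This creates the required zero at $u_j$ and preserves the earlier zeros. Each factor has norm $[\,\cdot\,]$ at most $3\sqrt d$, and its determinant at $u_i$ is $|u_i-u_j|$.

Let $\omega$ be uniform on the unit sphere and $A$ an invertible matrix. Computing the volume of $\{x:|Ax|\le1\}$ in polar coordinates gives $E|A\omega|^{-K}=|\det A|^{-1}$. Hence
$$E|A\omega|^{-2}\le|\det A|^{-2/K},$$
by Jensen's inequality for $K\ge2$ and trivially for $K=1$. The reference law is spherical, with $E|\xi|^{-2}\le4$. So the average of $|g_i|^2$ over $\xi_i$ is at most
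$$4\prod_{j\in S}9d\,|u_i-u_j|^{-2/K}\le4e^{1-K/2}\prod_{j\in S}9de\,|u_i-u_j|^{-2/K},$$
where we used $N\ge K/2-1$.

Since $Kd\ge3$, we have $2/K\le2d/3$. Thus $|u-u_i|^{-2/K}$ has a bounded integral over $(-1,1)^d$, uniformly in $K$. Given $Z_i$, the last product therefore has expectation at most $(1+Ch_0^d)^{n}\le e^{C\delta_0K}$. Choosing $\delta_0$ with $C\delta_0\le1/2$, we obtain $E|g_i|^2\le3+4e$. ∎

### A.2 Proof of Theorem 1

Let $\mathcal F$ be generated by the training data and the covariates in $\mathcal E$. When (3.1) is feasible,
$$\widehat\beta-\beta=\mathcal I(\widehat W)^{-1}n_0^{-1}\sum_{i\in\mathcal E}X_i\otimes\widehat W(Z_i)U_i .$$
Given $\mathcal F$, the summands are independent and centred. Therefore
$$E(\|\widehat\beta-\beta\|^2\mid\mathcal F)\le\frac{4B^2}{\kappa^2n_0^2}\sum_{i\in\mathcal E}E(\|\widehat W(Z_i)U_i\|^2\mid\mathcal F). \tag{A.2}$$

Let $\mathcal A\in\mathcal F$ be the event in Lemma 2. We have $\|\beta\|\le B$, $E\|U\|^4\le C$ and $n\kappa^2\ge1$. By (A.2) and the Cauchy–Schwarz inequality, the complement of $\mathcal A$ contributes at most $C\Pr(\mathcal A^c)^{1/2}$ to the risk. From now on we work on $\mathcal A$.

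Put $w_i=h^\alpha|\xi_i|+\|\varepsilon_i\|$ and $\zeta^2=\tau^2+h^{2\alpha}$, so that $Ew_i^4\le C\zeta^4$. On an active cube $\Delta$, let $\Psi_\Delta$ be a Taylor polynomial of $\Psi$ of degree $\ell$. Then $\widehat W\Psi_\Delta\Gamma$ is a polynomial of degree at most $2\ell$. So there is an $\mathcal F$-measurable linear map $A_\Delta:\mathbb R^{qK}\to H$ such that every subject in $\Delta$ satisfies
$$\widehat W(Z_i)U_i=A_\Delta v_i+e_i,\qquad\|e_i\|\le Cw_i. \tag{A.3}$$

Apply the definition of $\mu_\Delta$ to each coordinate in an orthonormal basis of $H$. With (A.3), this gives
$$\mu_\Delta\|A_\Delta\|_{HS}^2\le\min_{b\in H^{qp}}\frac1m\sum_{j\in\mathcal T_\Delta}\|A_\Delta v_j-x_j^Tb\|^2\le2Q_\Delta(\widehat W)+\frac Cm\sum_{j\in\mathcal T_\Delta}w_j^2 .$$
Since $(I-P)\Psi=0$, we also have $\|W_*(Z_j)U_j\|\le Cw_j$. The optimality of $\widehat W$ and Jensen's inequality now give
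$$\sum_\Delta\mu_\Delta^2\|A_\Delta\|_{HS}^4\le\frac Cm\sum_{j\in\mathcal T}w_j^4 .$$
Here and below, sums over $\Delta$ run over the active cubes. The right side has expectation at most $CM\zeta^4$, because $M\asymp n_0/m$.

Let $\widehat p_\Delta$ be the fraction of $\mathcal E$ in $\Delta$. These fractions are independent of the training data, and $E\sum\widehat p_\Delta^2\le B/M+1/n_0\le C/M$. By the Cauchy–Schwarz inequality and Lemma 1,
$$E\Big(\sum_\Delta\widehat p_\Delta\|A_\Delta\|_{HS}^2;\ \mathcal A\Big)\le\Big(E\sum_\Delta\widehat p_\Delta^2\mu_\Delta^{-2}\Big)^{1/2}(CM\zeta^4)^{1/2}\le C\zeta^2 .$$

For a subject of $\mathcal E$ in $\Delta$, condition (C3) and the boundedness of $\phi$ give $E(\|A_\Delta v_i\|^2\mid\mathcal F)\le C\|A_\Delta\|_{HS}^2$. Substituting (A.3) into (A.2) bounds the risk on $\mathcal A$ by $C\zeta^2/(n\kappa^2)$. ∎

### A.3 Proof of Theorem 2

It suffices to obtain the two terms separately.

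**The first term.** Take $\Psi=\Psi_0$, $\beta=(\theta f,0,\dots,0)$ and $\varepsilon=\tau\epsilon f$, where $\|f\|=1$ and $\epsilon\sim N(0,1)$. Given the scores and covariates, the data reduce to $X_{i1}\theta+\tau\epsilon_i$. The van Trees inequality (Gill and Levit, 1995), with prior density $\cos^2(\pi\theta/2)$ on $[-1,1]$, gives the bound $(\pi^2+nB^2/\tau^2)^{-1}\ge c\tau^2/n$.

**The prior for the second term.** Take $\varepsilon=0$, fix an isometry $\Lambda:\mathbb R^K\to H$, and put
$$\beta=(\Lambda\theta,0,\dots,0),\qquad\Psi=\Psi_0+\Theta,\qquad\Theta(z)=\lambda h_0^\alpha\Lambda\sum_\iota\chi_\iota(z)T_\iota .$$
The coordinates of $\theta$ are independent, with density $\sqrt K\cos^2(\pi\sqrt Kt/2)$ on $|t|\le K^{-1/2}$. Each has Fisher information $\pi^2K$.

The $K\times K$ matrices $T_\iota$ are independent of $\theta$ and of each other, with density
$$\varpi(T)\propto\exp(-K\|T\|_{HS}^2/2)\,\varsigma(\|T\|)^2,\qquad\varsigma(t)=\min\{1,(5-t)_+\}.$$
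A matrix with independent $N(0,1/K)$ entries has expected operator norm at most 2 (Davidson and Szarek, 2001). So $\varsigma^2$ has mean at least $1/2$ under the Gaussian law. The map $T\mapsto\varsigma(\|T\|)$ is 1-Lipschitz in Hilbert–Schmidt norm. Hence, for any direction $V$,
$$E(\partial_V\log\varpi)^2\le2(2K+8)\|V\|_{HS}^2\le20K\|V\|_{HS}^2. \tag{A.4}$$

We have $\|T_\iota\|\le5$. At most $2^d$ grid points $y$ contribute at any $z$, and the weights $2^{-|k|}$ make the differentiated series converge. Thus the derivatives of $\Theta$ of order $j\le\ell+1$ are bounded by $C\lambda h_0^{\alpha-j}$. It follows that $\|\Theta\|_\alpha\le\rho$ for a small constant $\lambda$.

**A direction that leaves the data unchanged.** Given the scores and covariates, the data reduce to
$$\widetilde Y_j=X_{j1}\theta+\lambda h_0^\alpha\sum_\iota\chi_\iota(Z_j)T_\iota\xi_j,\qquad j\le n .$$
Put $g=\sum_iX_{i1}g_i$, with $g_i$ from Lemma 3. The parity properties remove the cross terms, so $E|g|^2\le Cn$.

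Let $\mathbf e_a$ be the $a$th unit vector of $\mathbb R^K$. By Lemma 3, no $\widetilde Y_j$ changes when the parameters move in the direction
$$\dot\theta=\mathbf e_a,\qquad\dot T_\iota=-(\lambda h_0^\alpha)^{-1}\mathbf e_ag_\iota^T .$$
Let $S_a$ be the derivative of the log prior density in this direction. The prior factors are independent and their scores are centred, so (A.4) gives
$$ES_a^2\le\pi^2K+20K(\lambda h_0^\alpha)^{-2}E|g|^2\le CKnh_0^{-2\alpha}.$$

Let $\widetilde\theta=\Lambda^*\widetilde\beta_1$, which we may assume bounded. It is constant along every line in this direction, and the prior density is Lipschitz with compact support. Integrating by parts along these lines, with the scores and covariates held fixed, gives
$$E\{(\widetilde\theta_a-\theta_a)S_a\}=1 .$$
Therefore $E(\widetilde\theta_a-\theta_a)^2\ge ch_0^{2\alpha}/(Kn)$. Summing over $a\le K$ bounds the Bayes risk below by $ch_0^{2\alpha}/n$. ∎

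### A.4 Proof of Theorem 3

(a) The number $\kappa(\Psi)$ is the bottom of the spectrum of the nonnegative operator
$$E(XX^T)\otimes I-E\{XX^T\otimes P(Z)\}.$$
This is an invertible operator minus a trace-class operator. By the Fredholm alternative, it is invertible exactly when it is injective. Its kernel consists of the $b$ with $X^Tb\in L(Z)$ almost surely.

(b) For such a unit vector $b$, write $X^Tb=\Psi(Z)a(X,Z)$. The function $a$ is bounded, by (C1) and (C2). The Kullback–Leibler divergence between the samples under $\beta=0$ and $\beta=tb$ is $nKt^2E|a|^2/2$. Le Cam's two-point bound with $t\asymp n^{-1/2}$ proves the claim.

(c) Openness follows from the continuity of $\kappa(\Psi)$. For density, take orthonormal functions $f_{a,k}$, indexed by $a\le K$ and multi-indices $k$. Let $\Psi_1(z)$ have columns $\sum_k2^{-|k|}z^kf_{a,k}$.

Polynomials interpolate at distinct points. So for distinct $z_0,\dots,z_p$, the columns of $\Psi_1(z_0),\dots,\Psi_1(z_p)$ are linearly independent. The Gram determinant of the corresponding columns of $\Psi+t\Psi_1$ is therefore a nonzero polynomial in $t$. By Fubini's theorem, for almost every small $t$ it is nonzero for almost every $(z_0,\dots,z_p)$.

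Fix such a $t$, and suppose that $\Psi+t\Psi_1$ is not transversal. Take $b$ from (a). Since $E(XX^T)$ is nonsingular, $\Pr(X^Tb\ne0)>0$. With positive probability, $p+1$ independent subjects then give nonzero vectors $X_i^Tb$ lying in linearly independent subspaces. But all these vectors lie in the span of $b_1,\dots,b_p$, which is a contradiction. ∎

### A.5 Proof of Theorem 4

Constants here may also depend on $K$, $\kappa$ and $\nu$.

**Upper bound.** Divide $[0,1]$ into $J$ equal intervals, with $r/J$ larger than a constant. Let $\mathcal S$ fit a polynomial of degree $\lceil\nu\rceil-1$ by least squares to the grid values in each interval.

This linear smoother reproduces such polynomials. At each point it uses $O(r/J)$ weights of size $O(J/r)$. It is therefore bounded in supremum norm, and
$$\|\mathcal S\beta-\beta\|\le CJ^{-\nu},\qquad\sup_z\|\mathcal S\Psi(z)-\Psi(z)\|\le C/J,\qquad E\|\mathcal S\epsilon_i\|^4\le C(J/r)^2 .$$

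The smoothed curves follow (1.1) and (2.1), with coefficient $\mathcal S\beta$, family $\mathcal S\Psi$ and remainder $\mathcal S\epsilon_i$. When $J$ exceeds a constant, (C1)–(C5) hold with modified constants and $\tau^2=J/r$. Theorem 1 then bounds the risk by
$$C\{J^{-2\nu}+J/(nr)+n^{-1-2\alpha/d}\}.$$
Choose $J\asymp\min\{r,(nr)^{1/(2\nu+1)}\}$. If $n$ or $r$ is below a constant, the claimed rate is of order one and the zero estimator suffices.

**Lower bound.** Take standard normal noise. Fix $\Psi=\Psi_0$, reveal the scores, and vary only $\beta_1$. What remains is Gaussian regression on $r$ grid points, with noise variance at least $1/(nB^2)$.

Bumps supported between the grid points give the bound $cr^{-2\nu}$. The standard hypercube bound (Tsybakov, 2009, Chapter 2) gives $c(nr)^{-2\nu/(2\nu+1)}$ whenever this is the larger term.

The third term follows from the proof of Theorem 2, because the grid data can be simulated from the complete curves. To respect (C6), build $\Lambda$ from fixed smooth functions, and shrink $\lambda$ and the support of $\theta$ by constant factors. ∎

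### A.6 Proof of Theorem 5

**Lower bound.** Take standard normal $\eta_k$. For $3\le K\le n$, let $R_K$ be the contraction
$$\xi\mapsto\big((k/2K)^{\gamma+1/2}\xi_k\big)_{K<k\le2K}.$$
Then $R_K\xi\sim N(0,\sigma_K^2I_K/K)$ with $\sigma_K\asymp K^{-\gamma}$. Repeat Section A.3 with $\Psi=\Psi_0+\Theta R_K$, revealing all the scores. The only change is that $\lambda$ becomes $\lambda\sigma_K$ in the data. This gives the bound $cn^{-1}K^{-2\gamma}(K/n)^{2\alpha/d}$. Take $K=3$ and $K=n$.

**The estimator.** Put $T=\lceil2\gamma_*\rceil+1$. Split the sample into $\mathcal T,\mathcal E_1,\dots,\mathcal E_T$, each of size $n_0=\lfloor n/(T+1)\rfloor$, and start from $\beta^{(0)}=0$.

At stage $t$, let $\Pi$ project onto the span of the residuals $Y_j-X_j^T\beta^{(t-1)}$, $j\in\mathcal T$. Consider the self-adjoint weights that satisfy
$$W=\Pi W\Pi+(I-\Pi),\qquad\|W\|_\alpha\le C_2,\qquad\mathcal I(W)\succeq(\kappa/2)I,$$
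where $\mathcal I$ is computed on $\mathcal E_t$ and $C_2$ is a large constant. This set is compact by the Arzelà–Ascoli theorem. Let $W_t$ be a measurably chosen minimizer over it of
$$n_0^{-1}\sum_{j\in\mathcal T}\|W(Z_j)(Y_j-X_j^T\beta^{(t-1)})\|^2 .$$
Define $\beta^{(t)}$ by (3.2) on $\mathcal E_t$, followed by projection onto the ball of radius $B$. Put $\beta^{(t)}=0$ if the set is empty, and write $\delta_t=\|\beta^{(t)}-\beta\|$.

**Features at several resolutions.** Put $D=n/\log^4n$. For each $a\ge0$ with $2^a\le D$, let $\xi^{(a)}$ and $\eta^{(a)}$ be the blocks with indices $2^a\le k<2^{a+1}$. Partition $[0,1]^d$ into cubes of side $h_a=1/\lfloor(D/2^a)^{1/d}\rfloor$. Let $v$ stack the vectors
$$h_a^{-d/2}\,1\{Z\in\Delta\}\,\phi(u)\otimes\eta^{(a)}$$
over all $a$ and all cubes $\Delta$ of the corresponding partition.

The following three events hold together with probability $1-O(e^{-c\log^2n})$.

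(i) *On $\mathcal E_t$, we have $\mathcal I(I-P)\succeq(\kappa/2)I$.* To see this, approximate $P$ within $\kappa/(8B^2)$ by a step function with a bounded number of steps. Then apply Hoeffding's inequality to $XX^T$ on each step.

(ii) *Every cube of side $h_a$ contains at most $2Bn_0h_a^d$ subjects of $\mathcal E_t$.* This follows from Chernoff's inequality.

(iii)  *We have $n_0^{-1}\sum_{j\in\mathcal T}v_jv_j^T\succeq cI$.* To see this, set $v$ to zero unless $\max_{k<2D}\eta_k^2\le C\log n$. By conditional independence and symmetry, the truncated vector satisfies $E(vv^T)\succeq I/(2B^2)$. It also satisfies $|v|^2\le R=CD\log^2n$. The matrix Chernoff inequality (Tropp, 2012) says that a sum of independent nonnegative matrices of norm at most $R$, with mean $\succeq\mu I$, fails to be $\succeq\mu I/2$ with probability at most $\dim(v)e^{-\mu/(8R)}$.

**The recursion.** On (i), the weight $\Pi(I-P)\Pi+I-\Pi$ is admissible, and its criterion value is at most $B^2\delta_{t-1}^2$. Hence
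$$n_0^{-1}\sum_{j\in\mathcal T}\|W_t(Z_j)U_j\|^2\le C\delta_{t-1}^2 .$$

Replace block $a$ of $W_t\Psi$ by its Taylor polynomials on the cubes of side $h_a$, and discard the remaining columns. For a linear map $A$ and every subject, this gives $W_t(Z)U=Av+e$ with
$$\|e\|\le Cw,\qquad w=\sum_ah_a^\alpha|\xi^{(a)}|+\Big(\sum_{k>D}\xi_k^2\Big)^{1/2}.$$
Since $h_a^\alpha2^{-a\gamma}\le CD^{-\gamma_*}$, Minkowski's inequality gives $Ew^2\le CD^{-2\gamma_*}\log^2n$. By (iii),
$$\|A\|_{HS}^2\le C\delta_{t-1}^2+Cn_0^{-1}\sum_{j\in\mathcal T}w_j^2 .$$

Now condition on the data used before stage $t$, on the training data, and on the covariates in $\mathcal E_t$. The blocks of $\eta$ are conditionally uncorrelated. So by (ii), the conditional mean of $n_0^{-1}\sum_{i\in\mathcal E_t}\|Av_i\|^2$ is at most $C\|A\|^2_{HS}$. Inequality (A.2) yields
$$E\delta_t^2\le Cn^{-1}\big(E\delta_{t-1}^2+D^{-2\gamma_*}\log^2n\big)+Ce^{-c\log^2n}.$$
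Iterating $T\ge1+2\gamma_*$ times from $\delta_0\le B$ completes the proof. ∎
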